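\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Event}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Deg}{\mathbf{Deg}}
\newcommand{\one}{\mathbf{1}}

\title{On the corner of a jointly exchangeable matrix:\\ a first moment proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tikhomirov and Youssef bounded the tail of the norm of a jointly exchangeable matrix with zero diagonal
by the tail of the norm of its top right corner. This note derives their theorem, with an explicit constant,
from the computation of a single expectation. We also give a shorter proof of their comparison of second
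singular values for nonnegative matrices with constant row and column sums, under a bound on the Euclidean
norms of the rows and columns. Their lower bound on the common sum turns out to be unnecessary.
\end{abstract}

\section{Introduction}

Let $M=(M_{ij})$ be a real $n\times n$ random matrix. Relabelling its rows and columns by the same
permutation $\sigma$ produces the matrix
$$\sigma(M):=(M_{\sigma(i)\sigma(j)})_{i,j=1}^n,$$
and $M$ is called \emph{jointly exchangeable} if no fixed relabelling changes its distribution.
Throughout, $m:=\lfloor n/2\rfloor$, and the \emph{corner} of an $n\times n$ matrix is the submatrix
formed by its first $m$ rows and last $m$ columns. The corner does not meet the diagonal.

Tikhomirov and Youssef \cite[Theorem~1.1]{TY1} showed that the norm of a matrix with zero diagonal is
controlled by the corner of a random relabelling. They used this in \cite{TY2} to pass from undirected
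random regular graphs to directed graphs. Their proof, the only one we know of, works row by row.
It computes the second and fourth moments of a sum over a random subset, derives an anti-concentration
estimate by a case analysis and the Paley--Zygmund inequality, and combines the rows by a second use of
that inequality. Fourth moments also appear in related decoupling arguments for tail probabilities.
For example, Chr\'etien and Darses \cite[Proposition~4.1]{CD}, who sharpen a special case of a theorem of
de la Pe\~na and Montgomery-Smith \cite{PM}, rely on a fourth moment bound for a Rademacher chaos.

Our purpose is to show that for this problem the first moment is enough.
We prove the theorem of Tikhomirov and Youssef in the following form.

\begin{theorem}\label{th: main}
Put $c:=1/18$ and let $n\geq 2$. Suppose that $M$ is an $n\times n$ random matrix with zero diagonal,
$\sigma$ is a uniform random permutation independent of $M$, and $T$ is the corner of $\sigma(M)$.
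If an event $\Event$ satisfies $\Prob(\Event\,|\,M)\geq 1-c$ almost surely, then
$$\Prob\{\|M\|\geq\tau\}\leq\frac1c\,\Prob\bigl(\{\|T\|\geq c\tau\}\cap\Event\bigr),\qquad \tau>0.$$
\end{theorem}

In \cite{TY1} the constant is unspecified and $n\geq 8$. If $M$ is jointly exchangeable, then $\sigma(M)$
has the law of $M$, and taking $\Event$ to be the sure event gives

\begin{cor}
For $n\geq 2$, the corner $T$ of an $n\times n$ jointly exchangeable matrix $M$ with zero diagonal satisfies
$$\Prob\{\|M\|\geq\tau\}\leq 18\,\Prob\{\|T\|\geq\tau/18\},\qquad\tau>0.$$
\end{cor}

The idea is to leave the entries of $T$ at their original places in $M$. The resulting matrix averages
to a multiple of $M$, and its norm never exceeds $\|M\|$. Its norm must therefore be comparable to $\|M\|$
with probability bounded below.

Both ingredients are classical. Averaging off-diagonal blocks over a random partition is the basic device
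of decoupling; see Bourgain and Tzafriri \cite{BT}, the exposition \cite{V}, and, for partitions of fixed
sizes, \cite{Tropp} and \cite[Section~3.2]{ZXDH}. The passage from the mean of a bounded variable to its
tail is the reverse Markov inequality, and boundedness is used in a similar way, for an auxiliary variable,
at the end of the proof of \cite[Lemma~3.1]{TY1}. Our observation is that these two facts, applied to the
whole corner at once, already give the theorem. No estimate for individual rows and no comparison of
moments is needed.

We turn to the second singular value, keeping the notation of \cite{TY1}.
Write $s_1(A)\geq s_2(A)\geq\dots$ for the singular values of $A$. When $A$ has nonnegative entries,
$u(A)$ and $v(A)$ are the vectors of its column sums and row sums. Let $\A_n(d)$ consist of the
nonnegative $n\times n$ matrices with all these sums equal to $d$. Finally, $\Deg_m(d,\delta)$ is the set of
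pairs $(u,v)\in\R_+^m\times\R_+^m$ such that $\|u\|_1=\|v\|_1$ and, for every integer $k\geq1$, each of
$u$ and $v$ has at most $me^{-k^2}$ coordinates outside $[d-k\delta,d+k\delta]$.

\begin{theorem}\label{th: main2}
Let $n\geq 4$ and $d,\delta>0$. Suppose that $A$ is a jointly exchangeable matrix with values in $\A_n(d)$
whose rows and columns almost surely have Euclidean norm at most $\delta/3$, and let $T$ be its corner.
Then, for $L\geq 300$,
$$\Prob\{s_2(A)\geq L\delta\}\leq
18\,\Prob\Bigl\{s_2(T)\geq \frac{L\delta}{36}\ \text{ and }\ \bigl(u(T),v(T)\bigr)\in\Deg_m(d/2,\delta)\Bigr\}.$$
\end{theorem}

This contains \cite[Theorem~1.3]{TY1}, where it is also assumed that $d\geq C\delta\sqrt{\ln n}$.
We follow the plan of that proof, but replace negative association by random swaps, and the
Perron--Frobenius argument by an orthogonal projection. The latter change is what removes the
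assumption on $d$.

Section~2 fixes notation and recalls three standard facts, which are needed only for
Theorem~\ref{th: main2}. Section~3 contains the entire proof of Theorem~\ref{th: main},
and Section~4 that of Theorem~\ref{th: main2}.

\section{Preliminaries}

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Euclidean norm, $\one$ for the all-ones
vector of the appropriate dimension, and $\chi_{\Event}$ for the indicator of $\Event$.
When $\sigma$ is independent of $M$, the expectation of a function of $(M,\sigma)$ given $M$ is a finite
average over permutations, so no integrability of $M$ is required.

The first fact is Hoeffding's inequality \cite{Hoeffding}: if $\varepsilon_j$ are independent uniform signs,
$r>0$ and $\sum_j b_j^2\leq r^2$, then
\begin{equation}\label{eq: hoeffding}
\Prob\Bigl\{\Bigl|\sum_j\varepsilon_jb_j\Bigr|>t\Bigr\}\leq 2\exp\Bigl(-\frac{t^2}{2r^2}\Bigr),\qquad t>0.
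\end{equation}
The second is Weyl's inequality
\begin{equation}\label{eq: weyl}
|s_2(B)-s_2(B')|\leq\|B-B'\|,
\end{equation}
which holds because $s_2(B)$ is the distance, in the spectral norm, from $B$ to the matrices of rank at most one.
The third is that every $A\in\A_n(d)$ satisfies
\begin{equation}\label{eq: s2}
s_2(A)=\Bigl\|A-\frac dn\one\one^t\Bigr\|\leq d.
\end{equation}
Indeed, the Cauchy--Schwarz inequality gives $\|Ax\|_2^2\leq d\sum_{i,j}A_{ij}x_j^2=d^2\|x\|_2^2$.
Since $A\one=A^t\one=d\one$, the matrix $A$ is block diagonal with respect to $\R\one\oplus\one^\perp$,
and the first block carries the largest singular value $d$.

\section{Proof of Theorem~\ref{th: main}}

\begin{proof}
Let $\widetilde T$ be the $n\times n$ matrix obtained from $M$ by keeping the entries that $\sigma$ moves
into the corner and replacing the others by zeros. Up to the order of its rows and columns, $T$ is a
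submatrix of $M$, and $\widetilde T$ is that submatrix padded with zeros. Hence
$\|\widetilde T\|=\|T\|\leq\|M\|$.

For $i\neq j$, the entry $M_{ij}$ moves to $(\sigma^{-1}(i),\sigma^{-1}(j))$, which is uniformly distributed
over the off-diagonal positions. It is therefore kept with probability
$$p:=\frac{m^2}{n(n-1)}\geq\frac{m^2}{3m\cdot 2m}=3c.$$
As the diagonal of $M$ is zero, $\E(\widetilde T\,|\,M)=pM$, and the triangle inequality yields
\begin{equation}\label{eq: mean}
\E\bigl(\|T\|\,\big|\,M\bigr)\geq 3c\,\|M\|.
\end{equation}

Put $\G:=\{\|T\|\geq c\tau\}\cap\Event$. On the event $\{\|M\|\geq\tau\}$ we have
$$\|T\|\leq\bigl(c+\chi_{\G}+\chi_{\Event^{\mathsf c}}\bigr)\|M\|,$$
because $\|T\|<c\tau$ if both indicators vanish, and $\|T\|\leq\|M\|$ in any case.
Take expectations given $M$, apply \eqref{eq: mean} and divide by $\|M\|$ to get
$$3c\leq c+\Prob(\G\,|\,M)+c\qquad\text{almost surely on }\{\|M\|\geq\tau\}.$$
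Thus $\Prob(\G)\geq c\,\Prob\{\|M\|\geq\tau\}$.
\end{proof}

The argument works for any $0<c\leq p/3$. For every $n$, the value $p/3$ is within a factor of three of the
best constant: if $M$ has a single nonzero entry, then $T\neq0$ with probability exactly $p$, so no
$c>p$ is admissible. Also, with $\widetilde T$ in place of $T$, the proof applies to any matrix norm
that does not increase when rows or columns are replaced by zeros, such as the Schatten norms.

\section{The second singular value}

Two lemmas are needed for Theorem~\ref{th: main2}. The first supplies the event to be used in
Theorem~\ref{th: main}; its proof is the familiar symmetrization by swapping pairs.

\begin{lemma}\label{l: degrees}
Let $n\geq2$ and $d,\delta>0$, and let $A\in\A_n(d)$ be a fixed matrix whose rows and columns have
Euclidean norm at most $\delta/3$. If $\sigma$ is a uniform random permutation and $T$ is the corner of
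$\sigma(A)$, then
$$\Prob\bigl\{\bigl(u(T),v(T)\bigr)\in\Deg_m(d/2,\delta)\bigr\}\geq \frac{17}{18}.$$
\end{lemma}
\begin{proof}
For a row or column $a$ of $A$, set
$$X(a):=\sum_{j=1}^m a_{\sigma(n-m+j)},\qquad Y(a):=\sum_{j=1}^m a_{\sigma(j)}.$$
The row sums of $T$ are the values of $X$ on $m$ of the rows of $A$, and its column sums are the values of
$Y$ on $m$ of the columns. Given an integer $k\geq1$, call $a$ \emph{$k$-bad} if $|X(a)-Y(a)|>5k\delta/3$.
The sum $X(a)+Y(a)$ omits at most one coordinate of $a$, so it is within $\delta/3$ of $d$.
Consequently, unless $a$ is $k$-bad, both $X(a)$ and $Y(a)$ are within $5k\delta/6+\delta/6\leq k\delta$ of $d/2$.

Swapping $\sigma(j)$ and $\sigma(n-m+j)$ with probability $1/2$, independently for each $j\leq m$,
preserves the law of $\sigma$. Hence $X(a)-Y(a)$ has the law of $\sum_j\varepsilon_jb_j$, where
$b_j:=a_{\sigma(n-m+j)}-a_{\sigma(j)}$ and the uniform signs $\varepsilon_j$ are independent of each other and
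of $\sigma$. Since $a$ is nonnegative, $\sum_jb_j^2\leq\|a\|_2^2\leq\delta^2/9$.
By \eqref{eq: hoeffding}, applied given $\sigma$, the vector $a$ is $k$-bad with probability at most
$2e^{-25k^2/2}\leq 2e^{-12k^2}$.

Let $N_k$ count the $k$-bad vectors among the $2n\leq 6m$ rows and columns. Markov's inequality gives
$$\Prob\bigl\{N_k>me^{-k^2}\text{ for some }k\geq1\bigr\}\leq 12\sum_{k\geq1}e^{-11k^2}<\frac1{18}.$$
The remaining condition $\|u(T)\|_1=\|v(T)\|_1$ always holds.
\end{proof}

The second lemma takes the place of \eqref{eq: s2} for the corner, whose row and column sums are only
close to constant. It requires no positivity of the entries.

\begin{lemma}\label{l: projection}
Let $m\geq2$ and $\lambda\geq0$, let $w\in\R^m$ be a unit vector, and let $S$ be an $m\times m$ matrix with
$\|Sw\|_2\leq r$ and $\|S^tw\|_2\leq r$. Then
$$s_2(\lambda ww^t+S)\geq\min\{\lambda,\|S\|\}-4r.$$
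\end{lemma}
\begin{proof}
With $Q:=I-ww^t$ we have
$$\|S-QSQ\|=\|ww^tS+QSww^t\|\leq 2r.$$
The matrix $\lambda ww^t+QSQ$ is block diagonal with respect to $\R w\oplus w^\perp$, and its blocks have
norms $\lambda$ and $\|QSQ\|\geq\|S\|-2r$. Its second singular value is thus at least
$\min\{\lambda,\|S\|\}-2r$. Now apply \eqref{eq: weyl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th: main2}]
By \eqref{eq: s2}, the left-hand side vanishes unless $d\geq L\delta$, which we now assume.
By joint exchangeability, we may take $T$ to be the corner of $\sigma(A)$, where $\sigma$ is a uniform random
permutation independent of $A$.

Let $M$ be the matrix $A-\frac dn\one\one^t$ with its diagonal replaced by zeros.
The entries of $A$, and hence their average $d/n$, lie in $[0,\delta/3]$. The removed diagonal therefore has
norm at most $\delta/3$, and \eqref{eq: s2} gives $\|M\|\geq s_2(A)-\delta$. The corner of $\sigma(M)$ is
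$$S:=T-\lambda ww^t,\qquad\text{where }\ w:=\frac{\one}{\sqrt m},\quad \lambda:=\frac{dm}{n}.$$
Note that $\lambda\geq d/3\geq L\delta/3$ and $|\lambda-d/2|\leq d/(2n)\leq\delta/6$.

Let $\Event$ be the event that $(u(T),v(T))\in\Deg_m(d/2,\delta)$. Lemma~\ref{l: degrees} gives
$\Prob(\Event\,|\,A)\geq17/18$. As $M$ is a function of $A$, also $\Prob(\Event\,|\,M)\geq17/18$.
By Theorem~\ref{th: main},
\begin{equation}\label{eq: reduction}
\Prob\{s_2(A)\geq L\delta\}\leq\Prob\{\|M\|\geq(L-1)\delta\}
\leq18\,\Prob\Bigl(\Bigl\{\|S\|\geq\frac{(L-1)\delta}{18}\Bigr\}\cap\Event\Bigr).
\end{equation}

Every real $t$ satisfies $t^2\leq1+\sum_{k\geq1}(2k+1)\chi_{\{|t|>k\}}$. On $\Event$, it follows that
$$\Bigl\|Tw-\frac d2w\Bigr\|_2^2=\frac1m\sum_{i=1}^m\Bigl(v_i(T)-\frac d2\Bigr)^2
\leq\delta^2\Bigl(1+\sum_{k\geq1}(2k+1)e^{-k^2}\Bigr)\leq\frac94\,\delta^2.$$
Hence $\|Sw\|_2\leq 3\delta/2+\delta/6\leq2\delta$, and the column sums give $\|S^tw\|_2\leq2\delta$ in the
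same way. By Lemma~\ref{l: projection}, on the last event in \eqref{eq: reduction} we have
$$s_2(T)\geq\frac{(L-1)\delta}{18}-8\delta\geq\frac{L\delta}{36},$$
since $L\geq300$. This proves the theorem.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BT}
J. Bourgain and L. Tzafriri, Invertibility of ``large'' submatrices with applications to the geometry of
Banach spaces and harmonic analysis, Israel J. Math. {\bf 57} (1987), no.~2, 137--224.

\bibitem{CD}
S. Chr\'etien and S. Darses, Invertibility of random submatrices via tail-decoupling and a matrix Chernoff
inequality, arXiv:1103.3063.

\bibitem{PM}
V. H. de la Pe\~na and S. J. Montgomery-Smith, Bounds on the tail probability of $U$-statistics and quadratic
forms, Bull. Amer. Math. Soc. (N.S.) {\bf 31} (1994), no.~2, 223--227.

\bibitem{Hoeffding}
W. Hoeffding, Probability inequalities for sums of bounded random variables,
J. Amer. Statist. Assoc. {\bf 58} (1963), 13--30.

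\bibitem{TY1}
K. Tikhomirov and P. Youssef, On the norm of a random jointly exchangeable matrix, arXiv:1610.01751.

\bibitem{TY2}
K. Tikhomirov and P. Youssef, The spectral gap of dense random regular graphs, arXiv:1610.01765.

\bibitem{Tropp}
J. A. Tropp, On the conditioning of random subdictionaries,
Appl. Comput. Harmon. Anal. {\bf 25} (2008), no.~1, 1--24.

\bibitem{V}
R. Vershynin, A simple decoupling inequality in probability theory, expository note,
\url{https://www.math.uci.edu/~rvershyn/papers/decoupling-simple.pdf}.

\bibitem{ZXDH}
M. Zou, J. Xu, P. Ding and F. Han, Decoupling and randomization for double-indexed permutation statistics,
arXiv:2601.20018.

\end{thebibliography}

\end{document}
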